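# Nonlinear symmetrization with constant two and an additive interaction term

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note shows that the classical symmetrization inequality keeps its Rademacher average and its constant 2 when the sample mean is replaced by a coordinatewise Lipschitz statistic of $[0,1]$-valued features. The price is an additive term which depends on the function class only through one-dimensional marginal distributions. For iid data this term can be bounded without reference to the class.

Throughout, $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, has independent components in a space $\mathcal X$, and $\mathcal H$ is a finite set of measurable functions $h:\mathcal X\to[0,1]$. We write $\mathbf X_h=(h(X_1),\dots,h(X_n))$ and $\mathcal H(\mathbf X)=\{\mathbf X_h:h\in\mathcal H\}$. The uniform deviation of a statistic $f:[0,1]^n\to\mathbb R$ is

$$\Delta(f)=\mathbb E\max_{h\in\mathcal H}\big[\mathbb Ef(\mathbf X_h)-f(\mathbf X_h)\big].$$

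For $Y\subseteq\mathbb R^n$ put $R(Y)=\mathbb E\sup_{\mathbf y\in Y}\langle\boldsymbol\epsilon,\mathbf y\rangle$ and $G(Y)=\mathbb E\sup_{\mathbf y\in Y}\langle\boldsymbol\gamma,\mathbf y\rangle$, with $\boldsymbol\epsilon$ uniform on $\{-1,1\}^n$ and $\boldsymbol\gamma$ standard normal. One always has $R(Y)\le\sqrt{\pi/2}\,G(Y)$. The arithmetic mean $f_0$ satisfies (see [2])

$$\Delta(f_0)\le\frac2n\,\mathbb ER(\mathcal H(\mathbf X)).\tag{1}$$

The nonlinear versions of (1) in [8] and [9] use two seminorms.

**Definition 1** *Let $D^k_{yy'}f(\mathbf x)$ be the value of $f$ at $\mathbf x$ with $x_k$ set to $y$, minus its value with $x_k$ set to $y'$. With all arguments ranging over $[0,1]$,*

$$M_{Lip}(f)=\max_k\sup_{\mathbf x,\,y\ne y'}\frac{D^k_{yy'}f(\mathbf x)}{|y-y'|},\qquad J_{Lip}(f)=n\max_{k\neq l}\sup_{\mathbf x,\,y\ne y',\,z,z'}\frac{D^l_{zz'}D^k_{yy'}f(\mathbf x)}{|y-y'|}.$$

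Abbreviate these by $M$ and $J$, and note that $J\le2nM$. Following earlier work of Maurer [7], the note [9] proves

$$\Delta(f)\le\sqrt{J^2+2M^2}\,\big(64\,\mathbb EG(\mathcal H(\mathbf X))+27\sqrt n\big).$$

The best published bound we know of in this generality is due to Maurer and Pontil [8, Theorem 2]:

$$\Delta(f)\le\sqrt{2\pi}\,(2M+J)\,\mathbb EG(\mathcal H(\mathbf X)).\tag{2}$$

In both results the interaction $J$ multiplies the complexity of the class. To separate the two we rearrange the class. Let $q_{h,i}(v)=\inf\{y:\Pr\{h(X_i)\le y\}\ge v\}$ be the quantile function of $h(X_i)$. Let $V_1,\dots,V_n$ be uniform on $(0,1)$, independent of each other and of $\mathbf X$, and set

$$\mathbf X^*_h=(q_{h,1}(V_1),\dots,q_{h,n}(V_n)),\qquad\mathcal H^*=\{\mathbf X^*_h:h\in\mathcal H\}.$$

Each $\mathbf X_h^*$ has the law of $\mathbf X_h$, but $\mathcal H^*$ is determined by the marginal laws alone. Our main result is the following.

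**Theorem 2** *Let $f:[0,1]^n\to\mathbb R$ have $0<M=M_{Lip}(f)<\infty$, and let $J=J_{Lip}(f)$.*

*(i) For arbitrary independent $X_1,\dots,X_n$,*

$$\Delta(f)\le2M\,\mathbb ER(\mathcal H(\mathbf X))+\sqrt{2\pi}\,\big(\tfrac52M+J\big)\,\mathbb EG(\mathcal H^*).\tag{3}$$

*In particular, if for each $i$ the law of $h(X_i)$ is the same for all $h\in\mathcal H$, then $\Delta(f)\le2M\,\mathbb ER(\mathcal H(\mathbf X))$, whatever the value of $J$.*

*(ii) Suppose that the sample splits into $K$ nonempty groups, each consisting of identically distributed variables. With $\beta=\min\{2+J/M,\,(n/K)^{1/3}\}$,*

$$\Delta(f)\le2M\,\mathbb ER(\mathcal H(\mathbf X))+5M\sqrt{\beta Kn}\;\le\;2M\,\mathbb ER(\mathcal H(\mathbf X))+5\sqrt{KnM(2M+J)}.\tag{4}$$

Remarks:

1. For iid data ($K=1$), both terms on the right of (4) are smaller than their counterparts in [9]. The first term no longer contains $J$, and for the mean it is exactly the right side of (1). The second grows like $\sqrt J$ instead of $J$. Proposition 5 below shows that neither the constant 2 nor this growth can be improved.

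2. By Lemma 8, $\mathbb EG(\mathcal H^*)\le\mathbb EG(\mathcal H(\mathbf X))$. So even in the worst case (3) returns (2), with $7M/2$ in place of $2M$. The gain comes when $\mathcal H^*$ is much smaller than $\mathcal H(\mathbf X)$. For iid data $\mathbb EG(\mathcal H^*)\le\sqrt{2n/\pi}$, however rich the class is.

3. Rademacher bounds are known for special statistics, such as U-statistics [5] and optimized certainty equivalents [6]. For permutation-symmetric $f$ and iid data, Kantorovich duality and Proposition 2 of Chu and Raginsky [4] give $\Delta(f)\le CM(\mathbb ER(\mathcal H(\mathbf X))+\sqrt n)$ with an unspecified constant $C$. Theorem 2 assumes no symmetry, and by Proposition 5 a bound of that form is false without it.

4. Our argument relies on the order of the real line. Unlike (2), which [8] proves for vector-valued $h$ as well, it is confined to scalar features, the setting of [9].

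As in [9], call $f$ an $(a,b)$-WLI function (for weak Lipschitz interaction) if $M_{Lip}(f)\le a/n$ and $J_{Lip}(f)\le b/n$. Combining (4) with the bounded difference inequality (Theorem 7) gives a generalization bound.

**Corollary 3** *Let $f$ be $(a,b)$-WLI, let the sample split into $K$ groups as in Theorem 2(ii), and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$\mathbb Ef(\mathbf X_h)\le f(\mathbf X_h)+\frac{2a}n\,\mathbb ER(\mathcal H(\mathbf X))+5\sqrt{\frac{Ka(2a+b)}n}+a\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

For fixed $a$, $b$ and $K$, nonlinearity thus costs only $O(n^{-1/2})$, the order of the confidence term. When $b$ grows the rate itself can improve. If $K=a=1$, $b=n^{1/4}$ and $\mathbb EG(\mathcal H(\mathbf X))$ is of order $n^{3/4}$, then (2) does not tend to zero, while (4) is $O(n^{-1/4})$.

For increasing statistics the same method gives a two-sided comparison with the mean itself.

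**Theorem 4** *In the setting of Theorem 2(ii), suppose that $D^k_{yy'}f(\mathbf x)\ge L(y-y')$ for some $L\ge0$ and all $k$, $\mathbf x$ and $y>y'$. Then*

$$nL\,\Delta(f_0)-4M\sqrt{\beta Kn}\;\le\;\Delta(f)\;\le\;nM\,\Delta(f_0)+4M\sqrt{\beta Kn}.$$

*Both error terms can be dropped if for each $i$ the law of $h(X_i)$ does not depend on $h$.*

In the latter case the mean has exactly the largest uniform deviation among all nondecreasing statistics with $M_{Lip}\le1/n$. Our last result shows that (4) is sharp for iid data. Its first part is folklore. We make no claim about the optimal dependence on $K$.

**Proposition 5** *(i) For every $n$ and $\eta>0$ there are iid data and a class $\mathcal H$ with $\Delta(f_0)\ge1-\eta$ and $\frac1n\mathbb ER(\mathcal H(\mathbf X))\le\frac12$.*

*(ii) There is a universal $c>0$ such that for all integers $m,n$ with $8\le m\le n^{1/3}$ there are iid data, a class $\mathcal H$ and a $(1,m)$-WLI function $f$ with*

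$$\mathbb ER(\mathcal H(\mathbf X))\le\sqrt{n/m}\qquad\text{and}\qquad\Delta(f)\ge c\sqrt{m/n}.$$

By (i), the factor 2 cannot be lowered at the price of an additive term $o(nM)$. By (ii), an inequality $\Delta(f)\le\frac Cn\mathbb ER(\mathcal H(\mathbf X))+r$ that holds for all iid data, all classes and all $(1,m)$-WLI functions needs $r\ge(c-C/m)\sqrt{m/n}$ when $8\le m\le n^{1/3}$. Once $m\ge2C/c$, this is the order of the additive term in (4).

## 2 Proofs of Theorems 2 and 4

Both theorems rest on a comparison inequality for monotone functions, whose proof is deferred to Section 3. Given $\mathbf s\in\{-1,1\}^n$, call a function on $[0,1]^n$ *$\mathbf s$-monotone* if it is nondecreasing in the arguments with $s_i=1$ and nonincreasing in the others.

**Theorem 6** *Fix $\mathbf s\in\{-1,1\}^n$. For $h\in\mathcal H$ let $\phi_h,\psi_h:[0,1]^n\to\mathbb R$ be continuous and $\mathbf s$-monotone. Then*

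$$\mathbb E\max_h\phi_h(\mathbf X_h)+\mathbb E\min_h\psi_h(\mathbf X^*_h)\le\mathbb E\max_h\,(\phi_h+\psi_h)(\mathbf X_h).$$

With $\mathbf X_h$ in the minimum this would be trivial. The point is that the minimum can be taken over the rearranged class.

Besides (2), we use the bounded difference inequality and the usual maximal inequality for subgaussian variables (see [3, Sections 6.1 and 2.5]), in the following form.

**Theorem 7** *Let $Z_1,\dots,Z_N$ be functions of $n$ independent variables, each changing by at most $M$ when one variable is changed. Then $\Pr\{Z_j-\mathbb EZ_j>t\}\le e^{-2t^2/(nM^2)}$ for $t>0$, and*

$$\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+M\sqrt{(n\ln N)/2}.$$

Two lemmas deal with the rearranged class.

**Lemma 8** *(a) If $Y\subseteq\mathbb R^N$ consists of nonincreasing sequences with entries in a fixed interval of length $\ell$, then $G(Y)\le\ell\sqrt{2N/\pi}$.*

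*(b) For $K$ groups as in Theorem 2(ii), $\mathbb EG(\mathcal H^*)\le\sqrt{2Kn/\pi}$.*

*(c) In general, $\mathbb EG(\mathcal H^*)\le\mathbb EG(\mathcal H(\mathbf X))$.*

**Proof.** (a) After translation and scaling the interval is $[0,1]$. Every member of $Y$ is then a convex combination of the $N+1$ vectors $(1,\dots,1,0,\dots,0)$. Hence $G(Y)\le\mathbb E\max_{0\le j\le N}(\gamma_1+\dots+\gamma_j)$. This is at most the expected maximum of Brownian motion on $[0,N]$, which is $\sqrt{2N/\pi}$.

(b) Within a group $q_{h,i}$ does not depend on $i$. Listing the indices of the group by decreasing $V_i$ therefore makes the corresponding entries of every $\mathbf X_h^*$ nonincreasing. Let $n_1,\dots,n_K$ be the group sizes. Since $G$ is subadditive over blocks of coordinates, (a) gives $G(\mathcal H^*)\le\sum_\nu\sqrt{2n_\nu/\pi}\le\sqrt{2Kn/\pi}$.

(c) For real numbers $c_h$, $\gamma$ and $y$ we have the classical Fréchet bound

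$$\Pr\Big\{\max_h[c_h+\gamma h(X_i)]>y\Big\}\ge\max_h\Pr\{c_h+\gamma h(X_i)>y\}=\Pr\Big\{\max_h[c_h+\gamma q_{h,i}(V_i)]>y\Big\}.$$

The equality holds because the events $\{c_h+\gamma q_{h,i}(V_i)>y\}$ are nested. Now rearrange one coordinate at a time, conditioning on $\boldsymbol\gamma$ and on the other coordinates. ■

Write $\Delta^*(f)=\mathbb E\max_h[\mathbb Ef(\mathbf X^*_h)-f(\mathbf X^*_h)]$.

**Lemma 9** *Let the sample split into $K$ groups as in Theorem 2(ii). Suppose that $M_{Lip}(f)\le M$ and $J_{Lip}(f)\le J$, where $M>0$, and put $\beta=\min\{2+J/M,(n/K)^{1/3}\}$. Then $\Delta^*(f)\le4M\sqrt{\beta Kn}$.*

**Proof.** Let $m=\lceil4\beta\rceil$. We use the standard encoding of monotone functions by staircases. To a nondecreasing $q:(0,1)\to[0,1]$ assign

$$k_0=0,\qquad k_j=\min\{\lfloor mq(j/m)\rfloor,\,m-1\}\quad(0<j<m),\qquad k_m=m-1.$$

This sequence is nondecreasing, so there are at most $\binom{2m-2}{m-1}\le4^{m-1}$ possibilities for it. On $((j-1)/m,j/m)$ the function $q$ takes values in $[k_{j-1}/m,(k_j+1)/m]$. The lengths of these $m$ intervals of values add up to $(2m-1)/m<2$.

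Each $h$ has one quantile function for each group. Sorting $\mathcal H$ by the $K$ resulting sequences gives a deterministic partition into at most $4^{K(m-1)}$ cells. For a cell $\mathcal C$ put

$$Z_{\mathcal C}=\max_{h\in\mathcal C}\big[\mathbb Ef(\mathbf X^*_h)-f(\mathbf X^*_h)\big].$$

Let $\ell_{\nu j}$ be the interval lengths which $\mathcal C$ prescribes for group $\nu$. Let $N_{\nu j}$ count the indices $i$ in that group with $V_i\in((j-1)/m,j/m)$, so that $\mathbb EN_{\nu j}=n_\nu/m$. We bound $\mathbb EZ_{\mathcal C}$ in two ways.

First, Lemma 8(a), used on each of these $Km$ blocks of indices, and Jensen's inequality give

$$\mathbb EG(\{\mathbf X_h^*:h\in\mathcal C\})\le\sum_{\nu,j}\ell_{\nu j}\,\mathbb E\sqrt{\frac{2N_{\nu j}}\pi}\le2\sum_\nu\sqrt{\frac{2n_\nu}{\pi m}}\le2\sqrt{\frac{2Kn}{\pi m}}.$$

Applying (2) to the independent variables $(i,V_i)$ and the functions $(i,v)\mapsto q_{h,i}(v)$, $h\in\mathcal C$, we get

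$$\mathbb EZ_{\mathcal C}\le4(2M+J)\sqrt{Kn/m}.\tag{5}$$

Second, fix $h_0\in\mathcal C$ and let $W=\sum_{\nu,j}\ell_{\nu j}N_{\nu j}$, so that $\mathbb EW\le2n/m$. Almost surely $|f(\mathbf X^*_h)-f(\mathbf X^*_{h_0})|\le MW$ for all $h\in\mathcal C$. Thus $Z_{\mathcal C}\le\mathbb Ef(\mathbf X^*_{h_0})-f(\mathbf X^*_{h_0})+M(W+\mathbb EW)$, and

$$\mathbb EZ_{\mathcal C}\le4Mn/m.\tag{6}$$

If $\beta=2+J/M$, then (5) is at most $2M\sqrt{\beta Kn}$. If $\beta=(n/K)^{1/3}$, then (6) is at most $Mn/\beta=M\sqrt{\beta Kn}$. Changing one $V_i$ changes $Z_{\mathcal C}$ by at most $M$. So Theorem 7 and $m-1\le4\beta$ yield

$$\Delta^*(f)=\mathbb E\max_{\mathcal C}Z_{\mathcal C}\le2M\sqrt{\beta Kn}+M\sqrt{Kn(m-1)\ln2}\le\big(2+2\sqrt{\ln2}\big)M\sqrt{\beta Kn}.\qquad■$$

**Proof of Theorem 2.** Fix $\boldsymbol\epsilon\in\{-1,1\}^n$ and define

$$\phi_h(\mathbf u)=M\langle\boldsymbol\epsilon,\mathbf u\rangle+\big[\mathbb Ef(\mathbf X_h)-f(\mathbf u)\big],\qquad\psi_h(\mathbf u)=M\langle\boldsymbol\epsilon,\mathbf u\rangle-\big[\mathbb Ef(\mathbf X_h)-f(\mathbf u)\big].$$

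Because $f$ is $M$-Lipschitz in each argument, these functions are continuous and $\boldsymbol\epsilon$-monotone. Their sum is $2M\langle\boldsymbol\epsilon,\mathbf u\rangle$. Theorem 6 and $\mathbb Ef(\mathbf X_h)=\mathbb Ef(\mathbf X_h^*)$ give

$$\mathbb E_{\mathbf X}\max_h\phi_h(\mathbf X_h)\le2M\,\mathbb E_{\mathbf X}\max_h\langle\boldsymbol\epsilon,\mathbf X_h\rangle+M\,\mathbb E_{\mathbf V}\max_h\langle-\boldsymbol\epsilon,\mathbf X^*_h\rangle+\Delta^*(f).$$

Now average over $\boldsymbol\epsilon$. Moving this average inside the maximum shows that the left side becomes at least $\Delta(f)$. Therefore

$$\Delta(f)\le2M\,\mathbb ER(\mathcal H(\mathbf X))+M\,\mathbb ER(\mathcal H^*)+\Delta^*(f).\tag{7}$$

To obtain (3), use $R(\mathcal H^*)\le\frac12\sqrt{2\pi}\,G(\mathcal H^*)$ and bound $\Delta^*(f)$ by (2), applied to the variables $(i,V_i)$. If the marginal laws do not depend on $h$, then $\mathcal H^*$ is a single point and $G(\mathcal H^*)=0$.

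To obtain (4), note that $\mathbb ER(\mathcal H^*)\le\sqrt{Kn}\le\sqrt{\beta Kn}$ by Lemma 8(b) and $\beta\ge1$. Insert this and Lemma 9 in (7). ■

**Proof of Theorem 4.** Let $g_1,g_2$ be continuous and nondecreasing. Theorem 6 with $\mathbf s=(-1,\dots,-1)$, $\phi_h=\mathbb Eg_1(\mathbf X_h)-g_1$ and $\psi_h=\mathbb Eg_2(\mathbf X_h)-g_2$ reads

$$\Delta(g_1)\le\Delta(g_1+g_2)+\Delta^*(-g_2).$$

Take $(g_1,g_2)=(f,\,nMf_0-f)$ for the upper bound and $(g_1,g_2)=(nLf_0,\,f-nLf_0)$ for the lower bound. In both cases $M_{Lip}(g_2)\le M$ and $J_{Lip}(g_2)=J$, so Lemma 9 applies to $-g_2$. If $\mathcal H^*$ is a single point, then $\Delta^*(-g_2)=0$. ■

## 3 Proof of the monotone comparison, Theorem 6

We first show, in a discrete model, that the ranks of the features at a maximizing index stochastically dominate the uniform distribution. The tool is the triangular criterion for the linear independence of polynomials, familiar from extremal combinatorics (see Babai and Frankl [1]).

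Let $I=\{0,\dots,N-1\}$, and order $I^n$ coordinatewise.

**Lemma 10** *For each $h\in\mathcal H$ let $F_h:I^n\to\mathbb R$ be nondecreasing, and let $\pi_hx=(\pi_{h,1}(x_1),\dots,\pi_{h,n}(x_n))$, where the $\pi_{h,i}$ are permutations of $I$. Then there are a map $t:I^n\to\mathcal H$ and a bijection $v:I^n\to I^n$ such that for all $x\in I^n$*

$$F_{t(x)}(\pi_{t(x)}x)=\max_hF_h(\pi_hx)\qquad\text{and}\qquad v(x)\le\pi_{t(x)}x.$$

**Proof.** Write $|w|=\sum_iw_i$. Let $t(x)$ be an index $h$ which maximizes the pair $(F_h(\pi_hx),|\pi_hx|)$ in the lexicographic order, and let $\Lambda(x)$ be the maximal pair. This ensures the first property.

Fix $x$, abbreviate $t=t(x)$, and define the real polynomial

$$p_x(z)=\prod_{i=1}^n\ \prod_{j\in I:\ \pi_{t,i}(j)<\pi_{t,i}(x_i)}(z_i-j).$$

For $z\in I^n$ we have $p_x(z)\ne0$ if and only if $\pi_tz\ge\pi_tx$. In particular $p_x(x)\ne0$. If $z\ne x$ and $p_x(z)\ne0$, then $F_t(\pi_tz)\ge F_t(\pi_tx)$ and $|\pi_tz|>|\pi_tx|$, whence $\Lambda(z)>\Lambda(x)$. So if $I^n$ is listed by nondecreasing $\Lambda$, the matrix $P=(p_x(z))_{x,z\in I^n}$ is triangular with nonzero diagonal, and hence invertible.

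The degree of $p_x$ in $z_i$ is $\pi_{t(x),i}(x_i)\le N-1$. Therefore

$$p_x(z)=\sum_{w\in I^n}C(x,w)\,z_1^{w_1}\cdots z_n^{w_n},\qquad\text{with }C(x,w)=0\text{ unless }w\le\pi_{t(x)}x.$$

This writes $P$ as the product of the square matrix $C$ and another square matrix, so $\det C\ne0$. Some term in the Leibniz expansion of $\det C$ is then nonzero. That is, there is a bijection $v$ of $I^n$ with $C(x,v(x))\ne0$ for all $x$, and this forces $v(x)\le\pi_{t(x)}x$. ■

**Proof of Theorem 6.** The three expectations depend on the data only through the laws $P_i$ of the vectors $(h(X_i))_{h\in\mathcal H}\in[0,1]^{\mathcal H}$.

Assume first that each $P_i$ is an average of $N$ point masses, not necessarily distinct. We may then take $\mathbf X_h=(y_{h,1}(x_1),\dots,y_{h,n}(x_n))$, with $x$ uniform on $I^n$ and suitable maps $y_{h,i}:I\to[0,1]$. By sorting, write $y_{h,i}=a_{h,i}\circ\pi_{h,i}$, where $\pi_{h,i}$ is a permutation of $I$ and $s_ia_{h,i}$ is nondecreasing. Put $a_h(w)=(a_{h,1}(w_1),\dots,a_{h,n}(w_n))$. Then $\mathbf X_h=a_h(\pi_hx)$, and both $\phi_h\circ a_h$ and $\psi_h\circ a_h$ are nondecreasing on $I^n$.

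Moreover $q_{h,i}(V_i)$ equals $a_{h,i}(\lceil NV_i\rceil-1)$ if $s_i=1$, and $a_{h,i}(N-\lceil NV_i\rceil)$ if $s_i=-1$. So for $w$ uniform on $I^n$ the family $(a_h(w))_{h}$ has the same joint law as $(\mathbf X^*_h)_{h}$.

Apply Lemma 10 to $F_h=\phi_h\circ a_h$. For every $x$, with $t=t(x)$,

$$\begin{aligned}\max_h\,(\phi_h+\psi_h)(a_h(\pi_hx))&\ge\phi_t(a_t(\pi_tx))+\psi_t(a_t(\pi_tx))\\&\ge\max_h\phi_h(a_h(\pi_hx))+\psi_t(a_t(v(x)))\\&\ge\max_h\phi_h(a_h(\pi_hx))+\min_h\psi_h(a_h(v(x))).\end{aligned}$$

Since $v$ is a bijection, $v(x)$ is uniform on $I^n$. Averaging over $x$ proves the theorem in this case.

For general $P_i$, choose averages of $N$ point masses which converge weakly to $P_i$ as $N\to\infty$, for instance typical empirical measures. Keep $\phi_h$ and $\psi_h$ fixed. The product laws converge weakly, so the two expected maxima converge. The one-dimensional marginals also converge weakly, so their quantile functions converge almost everywhere. The expected minimum therefore converges by bounded convergence, and the inequality passes to the limit. ■

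## 4 Proof of Proposition 5

(i) Let the $X_i$ be uniform on a set of $N>n$ points, and let $\mathcal H$ consist of the $\{0,1\}$-valued functions with exactly $n$ zeros. Every $h$ has mean $1-n/N$, and some $h$ vanishes on the sample. Hence $\Delta(f_0)=1-n/N$, while $R(\mathcal H(\mathbf X))\le R([0,1]^n)=n/2$. Take $N$ large.

(ii) We construct a class of nearly equal functions, and a statistic which recognizes $h$ from the empirical distribution of its values and then evaluates a signed average assigned to $h$.

*The class.* Let $\Theta\subseteq\{-1,1\}^m$ be a maximal set with pairwise Hamming distances at least $m/4$. The open balls of radius $m/4$ around its points cover the cube, and by Hoeffding's inequality each has uniform measure at most $e^{-m/8}$. This gives the Gilbert–Varshamov bound $|\Theta|\ge e^{m/8}\ge2^p$, where $p=\lfloor m/8\rfloor\ge m/16$.

Let $X_i=(\xi_i,\zeta_i)$ be uniform on $\{1,\dots,m\}\times\{-1,1\}$. For $1\le j\le m$ and $\zeta,\eta\in\{-1,1\}$ put

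$$u(j,\zeta,\eta)=\frac12+\frac\zeta3+\frac{4j-2m-2+\eta}{12m}.$$

These $4m$ points are $1/(6m)$-separated. They lie in $(0,1/3)$ for $\zeta=-1$ and in $(2/3,1)$ for $\zeta=1$. Let $\mathcal H=\{h_\theta:\theta\in\Theta\}$ with $h_\theta(j,\zeta)=u(j,\zeta,\theta_j)$. The part of $h_\theta$ which depends on $\theta$ is $\theta_j/(12m)$, so

$$\mathbb ER(\mathcal H(\mathbf X))\le\frac1{12m}\sum_{j=1}^m\mathbb E\Big|\sum_{i:\xi_i=j}\epsilon_i\Big|\le\frac1{12}\sqrt{\frac nm}.$$

*The statistic.* Define $\sigma:[0,1]\to[-1,1]$ and $\tau:[0,1]\to\mathbb R^m$ by $\sigma(u(j,\zeta,\eta))=\zeta$ and $\tau(u(j,\zeta,\eta))=\eta e_j$, with linear interpolation between neighbouring points and constant continuation at both ends. Then $\sigma$ is 6-Lipschitz, $\|\tau\|_1\le1$, and $\tau$ is $12m$-Lipschitz into $\ell_1^m$.

Split $\{1,\dots,n\}$ into $p$ blocks, each of size at least $n/(2p)$. Assign to each $\theta\in\Theta$ a vector $w_\theta\in\{-1,1\}^n$ which is constant on blocks, in such a way that all $2^p$ such vectors occur.

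Fix two $C^2$ functions on $\mathbb R$, independent of $m$ and $n$. The first, $\kappa$, is odd and nondecreasing, with $\kappa(x)\ge x$ on $[0,1/2]$ and $\kappa=1$ on $[1/2,\infty)$. The second, $\chi$, vanishes on $(-\infty,7/8]$ and equals 1 on $[1,\infty)$. For $z\in\mathbb R^m$ and $t\in\mathbb R^\Theta$ let

$$A_\theta(z)=\frac1m\sum_{j=1}^m\theta_j\kappa(z_j),\qquad\Psi(z,t)=\frac1m\sum_{\theta\in\Theta}\chi(A_\theta(z))\,\kappa(t_\theta).$$

Finally set $g(\mathbf u)=\Psi(z(\mathbf u),t(\mathbf u))$, where

$$z(\mathbf u)=\frac mn\sum_i\tau(u_i),\qquad t_\theta(\mathbf u)=\frac mn\sum_iw_{\theta,i}\,\sigma(u_i).$$

*The seminorms.* For distinct $\theta,\theta'\in\Theta$ we have $A_\theta+A_{\theta'}\le3/2$. So at any point at most one $A_\theta$ exceeds $3/4$, and all other summands of $\Psi$ vanish near that point. Also

$$|dA_\theta[z']|\le\frac{\|\kappa'\|_\infty}m\|z'\|_1,\qquad|d^2A_\theta[z',z'']|\le\frac{\|\kappa''\|_\infty}m\|z'\|_1\|z''\|_1.$$

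Writing $\alpha=\|z'\|_1/m+\|t'\|_\infty$, the chain rule gives a universal $C_0$ with

$$|d\Psi[(z',t')]|\le\frac{C_0\alpha}m,\qquad|d^2\Psi[(z',t'),(z'',t'')]|\le\frac{C_0\alpha}m\big(\|z''\|_1+\|t''\|_\infty\big).$$

Moving $u_k$ by $\delta$ moves $(z,t)$ by a vector $(z',t')$ with $\alpha\le18m|\delta|/n$. Any change of another coordinate $u_l$ moves $(z,t)$ by a vector $(z'',t'')$ with $\|z''\|_1+\|t''\|_\infty\le4m/n$. Since $(z,t)$ is a sum of functions of single coordinates, these two displacements add. Integrating $d\Psi$ over the first displacement, and $d^2\Psi$ over the parallelogram spanned by both, gives

$$M_{Lip}(g)\le18C_0/n,\qquad J_{Lip}(g)\le72C_0m/n.$$

Thus $f=g/(72C_0)$ is $(1,m)$-WLI.

*The deviation.* Let $N_j=|\{i:\xi_i=j\}|$. At $\mathbf u=\mathbf X_{h_\theta}$ we have $z_j=\theta_jmN_j/n$, and $t_{\theta'}=\frac mn\langle w_{\theta'},\boldsymbol\zeta\rangle$ for every $\theta'$. Hence $g(\mathbf X_{h_\theta})$ is odd in $\boldsymbol\zeta$. It follows that $\mathbb Eg(\mathbf X_{h_\theta})=0$, and that $\mathbb E_{\boldsymbol\zeta}\max_\theta[-g(\mathbf X_{h_\theta})]\ge0$ for every $\boldsymbol\xi$.

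Let $\mathcal E$ be the event that $N_j\ge n/(2m)$ for all $j$. It depends only on $\boldsymbol\xi$. By Chernoff's bound its complement has probability at most $me^{-n/(8m)}\le me^{-m^2/8}\le1/2$. On $\mathcal E$ we have $A_\theta(z(\mathbf X_{h_\theta}))=1$ for every $\theta$, so

$$\max_\theta\big[-g(\mathbf X_{h_\theta})\big]=\frac{\kappa(W)}m,\qquad\text{where }W=\frac mn\sum_{\text{blocks }B}\Big|\sum_{i\in B}\zeta_i\Big|.$$

Put $\lambda=m\sqrt{p/n}\le1$. Khintchine's inequality $\mathbb E|\sum_{i\in B}\zeta_i|\ge\sqrt{|B|/2}$ (see [10]) gives $\mathbb EW\ge\lambda/2$, and Cauchy–Schwarz gives $\mathbb EW^2\le\lambda^2$. Since $\kappa(x)\ge\min\{x,1\}\ge x-x^2/4$ for $x\ge0$, we get $\mathbb E\kappa(W)\ge\lambda/4$. Altogether

$$\Delta(g)\ge\Pr(\mathcal E)\,\frac\lambda{4m}\ge\frac18\sqrt{\frac pn}\ge\frac1{32}\sqrt{\frac mn},$$

and division by $72C_0$ completes the proof. ■
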